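# Exact Minimax Forecasting of Curves with Hidden Predictive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well the leading components of a curve can be forecast when their predictors are hidden in the rest of the curve. The curve is infinite-dimensional. It consists of a finite-dimensional stationary process and Gaussian white noise with an arbitrary unknown covariance operator, as in a Gaussian functional auto-regression of finite rank. We assume that each hidden factor is correlated with the leading components at some lead or lag, and that recovering it takes a number of basis functions comparable to the sample size. For Gaussian factors, we find the exact limit of the local minimax risk at every fixed horizon. Estimation error turns out to be equivalent to white measurement noise on the factors, with a precision that solves an explicit matrix equation. One polynomial-time forecast attains the bound without knowing the dynamics, the covariance, the smoothness or the number of factors. In an example, the predictive factor method of Kargin and Onatski falls short of the bound for every rank and every regularization parameter.

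## 1. Introduction

Curves such as the term structure of interest rates are recorded in fine detail, but over a limited number of dates. A few leading components account for almost all of their variation. The variables that forecast these components, however, may lie elsewhere in the curve and have very little variance (Cochrane and Piazzesi (2005), Duffee (2011)).

Kargin and Onatski (2004) proposed to search for such variables with a regularized reduced-rank auto-regression. They proved that the resulting predictive factors are consistent and left the choice of regularization open. Two questions stand behind their paper. How much of the hidden predictability can be extracted from $n$ curves? And which procedure extracts it?

Later work on functional auto-regression addresses these questions through rates of convergence. See Kargin and Onatski (2008), Caponera and Panaretos (2022), and especially Mas and Roche (2026), who match upper and lower bounds on the prediction error up to constants. Rates do not settle the matter when the estimation error is as large as the predictable variation. In that case one procedure may recover nearly all of this variation and another none of it.

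Exact results for this situation concern mostly independent observations of finite-dimensional vectors. They include Dicker (2013) on equivariant regression with unknown covariance, and Bao, Hu, Pan and Zhou (2019), Bykhovskaya and Gorin (2023) and Du, Hu and Lepsveridze (2026) on canonical correlations.

Our main result is Theorem 2. It gives an exact answer for dependent, infinite-dimensional curves whose dynamics are finite-dimensional and whose noise is Gaussian. The answer depends on two functions only: the spectral density of the factors, and a profile that records how fast the hidden factors are captured by successive basis functions. The lower bound, proved for Gaussian factors, covers all forecasts. The upper bound needs neither Gaussian nor Markov factors, and it is attained by a forecast that adapts to both functions. Theorem 3 compares this forecast with predictive factors.

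Several tools are borrowed. The reduction by the triangular group goes back to Kiefer (1957) and Giri, Kiefer and Stein (1963). Our equation has the form of the subordination equations of free probability, and Lemma 3 adapts the argument of Pastur and Vasilchuk (2000). The forecast uses the message-passing iteration of Opper and Winther (2005), Ma and Ping (2017) and Rangan, Schniter and Fletcher (2019). The step that joins these tools is Proposition 1, which computes the information about the factors that remains under a least favorable family of covariance operators.

The approach has limitations. All serial dependence must be carried by finitely many factors, and each hidden factor must be correlated with the leading components at some lead or lag. The theory concerns factors that take of the order of $n$ basis functions to recover, so it gives no rates for a fixed process. Finally, the optimality is minimax over covariances. At a particular covariance, a method that relies on the sizes of the variances can do better.

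Section 2 presents the model and Section 3 the forecasting problem. Section 4 gives the minimax risk, and Section 5 the forecast that attains it. Section 6 treats an example, and Section 7 concludes. The proofs are in the appendices.

## 2. Model

Let $f_t$ be a zero-mean random curve in a Hilbert space with a fixed orthonormal basis. Denote the vector of its first $m$ coefficients by $y_t$ and the remaining coefficients by $u_{t,1},u_{t,2},\dots$. We wish to forecast $y_t$, which may represent level, slope and curvature. The model is

$$u_{t,j}=a_j'y_t+\beta_j'x_t+w_{t,j},\qquad j=1,2,\dots \tag{M}$$

Here $x_t\in\mathbb R^r$ is a vector of **hidden factors**. We call $z_t=(y_t,x_t)$ the **core**, and we normalize $x_t$ so that $\operatorname{Cov}(z_t)=\operatorname{diag}(\Gamma_y,I_r)$.

The sequences $w_t$ are centered Gaussian, i.i.d. over time, and independent of the core. Their covariance and the loadings $a_j,\beta_j$ are arbitrary, provided that any finite set of coefficients of $f_t$ has a nonsingular covariance matrix. A finite-dimensional curve is covered by appending artificial noise coefficients.

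Integrals over frequency are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Symmetric matrices are ordered in the positive semidefinite sense.

**Assumption 1.** *The core is stationary and ergodic, with a continuous positive definite spectral density $F(\omega)=\sum_k E[z_kz_0']e^{-ik\omega}$.*

**Assumption 2.** *No nonzero linear combination of the entries of $x_0$ is uncorrelated with all $y_t$, $t\in\mathbb Z$.*

Let $K(\omega)$ and $K_{xy}(\omega)$ be the $xx$ and $xy$ blocks of $F(\omega)^{-1}$. The matrix $\int K^{-1}$ is the error covariance of the best linear estimate of $x_0$ from the whole process $y$. Assumption 2 therefore says that $\int K^{-1}\prec I$.

Model (M) is a curve factor model of the kind studied by Bathia, Yao and Ziegelmann (2010). It contains every stationary Gaussian auto-regression

$$f_{t+1}=\rho f_t+\varepsilon_{t+1}$$

with $\rho$ of finite rank, an injective covariance operator, and canonical correlations below one. To see this, complete the space of linear functionals of $f_t$ in the variance norm. The adjoint of $\rho$ induces a finite-rank contraction $C$ on this space. Let $z_t$ span $y_t$ and the ranges of $C$ and $C^*$. Both operators vanish on the orthogonal complement, which is therefore white noise independent of the core. The core is a vector auto-regression satisfying Assumption 1. Assumption 2 is an additional requirement.

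## 3. The Forecasting Problem

We observe $f_1,\dots,f_n$ and forecast $y_{n+h}$ under squared error, for a fixed horizon $h\ge1$. The difficulty depends on how deeply the factors are hidden. Define

$$R_j=\text{error covariance of the linear projection of }x_t\text{ on }y_t,u_{t,1},\dots,u_{t,j}.$$

Then $I=R_0\succeq R_1\succeq\dots$. The decay of $R_j$ measures the smoothness of the factors without reference to the variances of the coefficients.

A **profile** is a nonincreasing matrix function $R(s)$ on $[0,1]$ with $0\preceq R\preceq I$, $R(0)=I$ and $R(0+)\succ0$. It may have jumps, including one at zero. The last condition says that no combination of the factors is fully captured by $o(n)$ coefficients.

Fix the law of the core. Let $\mathcal P_n(R,\delta)$ be the set of all processes (M) with this core such that

$$\int_0^1\|R_{\lfloor sn\rfloor}-R(s)\|\,ds<\delta .$$

No condition is placed on the decay or spacing of the eigenvalues of the covariance operator.

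The profile will enter through

$$v(s)=-\frac{d}{ds}\big[(1-s)R(s)\big], \tag{1}$$

where the derivative exists almost everywhere. We have $v\succeq R$ and $0\prec\int_0^1v\preceq I$.

To interpret $v$, orthonormalize the observed time series of the successive coefficients. By Lemma 2 in Appendix A, $v$ is the density with which the sample variance of the factor series is spread over the resulting basis of $\mathbb R^n$.

## 4. The Minimax Risk

For $r\times r$ matrices $S,T\succeq0$, put

$$G_1(S)=\int\big(K(\omega)+S\big)^{-1},\qquad G_2(T)=\int_0^1\big(v(s)^{-1}+T\big)^{-1}ds .$$

For singular $v$, the last integrand means $v(I+Tv)^{-1}$.

**Theorem 1.** *Under Assumptions 1 and 2, for every profile $R$ the equation*

$$G_1(S)=G_2(T)=(I+S+T)^{-1} \tag{E}$$

*has a unique positive semidefinite solution $(S_*,T_*)$. It is the limit of the recursion*

$$S_0=0,\qquad T_i=G_1(S_i)^{-1}-S_i-I,\qquad S_{i+1}=G_2(T_i)^{-1}-T_i-I. \tag{2}$$

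Now imagine a forecaster who knows the law of the core. Instead of the curves, this forecaster sees $y_t$ and the noisy measurements

$$o_t=S^{1/2}x_t+\xi_t,\qquad t\le0,$$

where the $\xi_t$ are i.i.d. $N(0,I)$ and independent of the core. Let $V(S)$ be the mean squared error of the best linear forecast of $y_h$ from these data. For an auto-regressive core, $V(S)$ is computed by the Kalman filter.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $R$ be a profile.*

*i) If the core is Gaussian, then for every $\delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat y}\ \sup_{\mathcal P_n(R,\delta)}E|\hat y-y_{n+h}|^2\ \ge\ V(S_*),$$

*where the infimum is over all measurable functions of $f_1,\dots,f_n$.*

*ii) There is a forecast $\hat y_n$, which depends only on the data, the basis, $m$ and $h$ and takes polynomially many arithmetic operations, such that for every such core, Gaussian or not, and every profile,*

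$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P_n(R,\delta)}E|\hat y_n-y_{n+h}|^2\ \le\ V(S_*).$$

*Thus, for a Gaussian core, $V(S_*)$ is the exact local asymptotic minimax risk.*

Theorem 1 is proved in Appendix A, and the two parts of Theorem 2 in Appendices B and C.

**Remark:** If the core is a Gaussian first-order auto-regression, the least favorable processes in the proof of i) are functional auto-regressions with a bounded operator of finite rank. They can also be chosen so that the coefficients $u_{t,j}$ have arbitrarily small total variance. Over such processes, $V(S_*)$ is also the minimax risk for the whole curve in the Hilbert norm, which is the loss used by Kargin and Onatski.

Equation (E) combines two sources of information about the factor series. The matrix $T$ is the precision contributed by the dynamics, and $S$ is the precision contributed by the shape of the curves. Each source makes the other more useful, and the recursion (2) follows this exchange to its limit.

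## 5. An Optimal Forecast

We first describe a rule that uses $F$ and $R$. Let $Y$, $X$ and $Z=[Y,X]$ be the matrices whose rows are $y_t'$, $x_t'$ and $z_t'$.

Fix an integer $L$. For $l<L$, let $P_1+\dots+P_l$ be the orthogonal projection of $\mathbb R^n$ on the span of $Y$ and the first $\lfloor ln/L\rfloor$ coefficient series $u_{\cdot,j}$. Let $P_L$ complete the sum to the identity. Put

$$v_l=L\left[\Big(1-\tfrac{l-1}L\Big)R\big(\tfrac{l-1}L\big)-\Big(1-\tfrac lL\Big)R\big(\tfrac lL\big)\right],$$

so that $L^{-1}\sum_l v_l=I$. Call the last $\lceil\varepsilon n\rceil$ dates *late* and the others *early*.

Start from the $n\times r$ matrix $\zeta=0$ and from $S=0$. Alternate the following two steps a fixed number of times.

**Time step.** On the early dates, compute $\hat x=(K+S)^{-1}(\zeta-K_{xy}y)$, where the functions of $\omega$ act as circular filters. On the late dates, put $\hat x_t=(I+S)^{-1}\zeta_t$. Set

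$$G=(1-\varepsilon)G_1(S)+\varepsilon(I+S)^{-1},\qquad \eta=\hat XG^{-1}-\zeta,\qquad T=G^{-1}-S-I.$$

**Curve step.** Compute $\hat X=\sum_lP_l\,\eta\,(v_l^{-1}+T)^{-1}$. Set

$$G=\frac1L\sum_l(v_l^{-1}+T)^{-1},\qquad \zeta=\hat XG^{-1}-\eta,\qquad S=G^{-1}-T-I.$$

The first step is a Wiener smoother. The second shrinks the series along the orthogonalized coefficients. Each step subtracts its own input, so that the same information is not counted twice.

At the end, the last rows of $\zeta$ behave like $S^{1/2}o_t$. We apply the best linear forecast based on $\ell$ lags of $(y_t,S^{1/2}o_t)$ to the last $\ell$ values of $(y_t,\zeta_t)$, and project the result on a large ball. The adaptive forecast of Theorem 2 combines $\lfloor\log n\rfloor$ rules of this form according to their recent performance.

This construction also shows what replaces the ridge parameter. Take $\varepsilon=0$ and invertible $v_l$. A fixed point of the two steps is then a stationary point in $X$ of the Gaussian (Whittle) negative log-likelihood of $(Y,X)$ plus the penalty

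$$\tfrac12\sum_l\operatorname{tr}\big[(v_l^{-1}-I)\,X'P_lX\big].$$

The penalty acts on the fitted factor series, and it does not involve the variances of the coefficients.

## 6. Comparison with Predictive Factors

Consider a stylized example with $m=r=h=1$. Let $(y_t,x_t)$ be a Gaussian first-order auto-regression with identity covariance and

$$E_t\,y_{t+1}=\theta x_t,\qquad E_t\,x_{t+1}=\phi x_t,\qquad \theta\ne0,\qquad b=1-\theta^2-\phi^2>0.$$

The series $y_t$ is white noise, so its own history is useless for forecasting it. A forecaster who saw $x_t$ would have error $1-\theta^2$. We call any error above this level the excess error.

Suppose that $x_t$ is a combination of the first $p$ coefficients, where $p/n\to c\in(0,1)$. Then $v$ vanishes on $(c,1]$, and Jensen's inequality gives $G_2(T)\le c/(c+T)$. Equality holds for $R(s)=(1-s/c)_+/(1-s)$. By (2), this profile has the smallest $S_*$, which we denote by $S_c$.

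Here $K(\omega)=(1+\phi^2-2\phi\cos\omega)/b$, and (E) becomes

$$(1+\phi^2+bS_c)^2-4\phi^2=b^2\Big(1+\frac{S_c}{1-c}\Big)^2. \tag{3}$$

Put $\gamma=c/(1-c)$. The first step of (2) gives $S_c\ge\theta^2/(\gamma b)$. For $\phi=0$ this is an equality, and the excess error $\theta^2/(1+S_c)$ is the James–Stein risk found by Dicker (2013).

The predictive factor estimate of rank $k$ is $\sum_{j\le k}\hat\Gamma_{12}\hat b_j\hat b_j'$. Here the $\hat b_j$ are the leading normalized eigenvectors of the pencil $\hat\Gamma_{21}\hat\Gamma_{12}-\lambda(\hat\Gamma_{11}+\alpha I)$, and $\hat\Gamma_{11}$ and $\hat\Gamma_{12}$ are the sample means of $f_tf_t'$ and $f_{t+1}f_t'$. We evaluate its forecast of $y$ on an independent copy of the process, conditionally on the sample.

**Theorem 3.** *There is a sequence of $p$-dimensional Gaussian auto-regressions of rank one, with the above core and $p/n\to c$, for which:*

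*i) the excess error of the predictive factor estimate, minimized over all $\alpha>0$ and $k\ge1$, is at least $\min\{\theta^2,\gamma(1-\theta^2)\}-o_P(1)$;*

*ii) the excess error of the forecast of Theorem 2 is at most $\theta^2/(1+S_c)+o(1)$, and $\theta^2/(1+S_c)$ is strictly smaller than the minimum in i).*

The proof is in Appendix D. To see the magnitudes, take $c=114/2507$, the ratio of maturities to dates in the Eurodollar data of Kargin and Onatski, and take $\theta^2=0.02$. The bound in i) is then $\theta^2$, so predictive factors recover nothing for these processes. Table 1 shows what ii) guarantees. It evaluates formula (3) and is not an empirical claim.

**Table 1.** Guaranteed share of the predictable variance.

| Persistence $\phi$ | 0 | 0.5 | 0.9 |
|---|---|---|---|
| $S_c$ | 0.43 | 13.7 | 197 |
| $S_c/(1+S_c)$ | 0.30 | 0.93 | 0.99 |

When the leading component dominates the variance, the predictive factor method is essentially a regression of that component on the lagged curve. The optimal forecast also uses the fact that the factor predicts itself.

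## 7. Conclusion

In model (M), with a Gaussian core satisfying Assumptions 1 and 2, the minimax cost of not knowing the predictive factors equals the cost of observing them in white noise of precision $S_*$. A single adaptive forecast pays no more than this cost. The corresponding question remains open when the number of components with distinct dynamics grows in proportion to the sample size.

## Appendix A

Theorem 1 is the case $\lambda=1$ of the first part of the following lemma.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $v\succeq0$ satisfy $0\prec\int v\preceq I$.*

*i) For each $\lambda\le1$, the equation $G_1(S)=G_2(T)=(\lambda I+S+T)^{-1}$ has a unique positive semidefinite solution $(S(\lambda),T(\lambda))$. The recursion (2) increases to the solution for $\lambda=1$.*

*ii) If such functions $v_k$ converge to $v$ almost everywhere, then the solution of (E) and each iterate of (2) converge.*

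*iii) If $v$ and $v^{-1}$ are bounded, then $S(\lambda)$ extends to a real analytic function on $(-\infty,1+2\delta_0)$ for some $\delta_0>0$.*

**Proof:** Put $\Theta_i(S)=G_i(S)^{-1}-S$. Minimizing a quadratic form under a linear constraint gives

$$a'\Theta_1(S)a=\min\Big\{\int\big[g^*Kg+(g-a)^*S(g-a)\big]:\ \int g=a\Big\}.$$

Hence $\Theta_1$ is nondecreasing and concave, and $\Theta_1\preceq\int K$. The same formula with $(v+\epsilon I)^{-1}$ in place of $K$, followed by $\epsilon\to0$, shows that $\Theta_2$ is nondecreasing and concave. Both maps are continuous. Moreover, $\Theta_2(0)\succeq I$, and $T_0=\Theta_1(0)-I\succ0$ by Assumption 2.

The equation is equivalent to $S=\Theta_2(T)-\lambda I$ together with

$$T=\Phi(T):=\Theta_1\big(\Theta_2(T)-\lambda I\big)-\lambda I.$$

The map $\Phi$ is continuous, nondecreasing, concave and bounded, and $\Phi\succeq T_0$. Its iterates from $T_0$ therefore increase to a fixed point.

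Let $T$ and $\tilde T$ be two fixed points, and let $t$ be the largest number in $(0,1]$ with $T\succeq t\tilde T$. If $t<1$, then

$$T\succeq\Phi(t\tilde T)\succeq t\tilde T+(1-t)\Phi(0)\succ t\tilde T,$$

which contradicts maximality. So $T\succeq\tilde T$, and by symmetry they are equal. This proves i).

For ii), all the matrices $T$ involved lie between $T_0$ and $\int K$. On this compact set, $(v_k^{-1}+T)^{-1}\preceq T_0^{-1}$. Bounded convergence lets us pass to the limit in (2) and, along subsequences, in (E). Uniqueness identifies the limit.

For iii), the derivative $D\Phi$ at the fixed point preserves the positive semidefinite cone. By concavity, $D\Phi[T]\preceq T-\Phi(0)\prec T$, so its spectral radius is below one. The analytic implicit function theorem applies at each $\lambda\le1$, because $\Theta_1$ and $\Theta_2$ are analytic in a neighborhood of the cone. □

**Lemma 2.** *Let $N$ rows be generated by (M), with loadings and noise covariance that may depend on $N$. Suppose that $Z$ is independent of the noise and that $Z'Z/N\to\operatorname{diag}(\Gamma_y,I)$ in probability. Let $P$ project on the span of $Y$ and the first $j$ coefficient series, where $j/N\to s\in(0,1)$. Then*

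$$N^{-1}X'(I-P)X=(1-s)R_j+o_P(1).$$

*If all $a_i=0$, the same holds with $Y$ left out of the span.*

**Proof:** In the span of the random variables $\beta_i'x_t+w_{t,i}$, $i\le j$, choose an orthonormal basis whose last $j-r$ elements are uncorrelated with $x_t$. These elements have zero loadings on $x_t$. They are therefore standard Gaussian noises, independent of the core and of the first $r$ elements.

Let $\tilde U$ contain the series of the first $r$ elements. The Gram matrix of $[Y,\tilde U,X]$, divided by $N$, equals the population covariance plus $o_P(1)$. Projecting off the other $j-r$ series removes an independent, uniformly distributed subspace. This multiplies the normalized Gram matrix by $1-s$, up to $o_P(1)$. It remains to take the Schur complement of the $[Y,\tilde U]$ block, whose limit $(1-s)\operatorname{diag}(\Gamma_y,I)$ is invertible. The argument without $Y$ is the same. □

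## Appendix B

We identify $N\times r$ matrices with vectors in $\mathbb R^N\otimes\mathbb R^r$, and write $S$ for $I_N\otimes S$. For an operator on this space, $\tau(\cdot)$ denotes the average of its $N$ diagonal $r\times r$ blocks.

Until the last step of the proof, we assume that

$$R\text{ is smooth, with }R\succ0\text{ and }\dot R\prec0\text{ on }[0,1], \tag{4}$$

where a dot denotes $d/ds$. For an orthonormal basis $Q=(q_1,\dots,q_N)$ of $\mathbb R^N$, put

$$B(Q)=\sum_iq_iq_i'\otimes v(i/N)^{-1}.$$

**Lemma 3.** *Let $K_N$ be deterministic symmetric operators with spectra in a fixed compact subset of $(0,\infty)$, such that $\tau((K_N+S)^{-1})\to G_1(S)$ for all $S\succeq0$. Let $Q$ be Haar distributed, and let $\chi(t)=1/\max(t-1,\delta_0)$ with $\delta_0>0$ small enough. Then, uniformly over deterministic unit vectors $e$,*

$$E\langle e,\chi(K_N+B(Q))e\rangle-\langle e,(K_N+S_*)^{-1}e\rangle\to0.$$

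**Proof:** Fix $\lambda\le0$. Put $A=K_N-\lambda$, $B=B(Q)$ and $H=(A+B)^{-1}$. Haar invariance gives $E[H(\Omega B-B\Omega)H]=0$ for every antisymmetric $\Omega$ acting on $\mathbb R^N$. Take $\Omega$ with entries $1$ and $-1$ at positions $(i,j)$ and $(j,i)$, read off block $(i,k)$, and average over $i$. The result is

$$E\big[\tau(H)\,BH-\tau(HB)\,H\big]=O(1/N)$$

in operator norm. The remainder is $1/N$ times products of bounded operators and their partial transposes, which are bounded because $r$ is fixed.

The matrices $\tau(H)$ and $\tau(HB)$ are $O(N^{-1/2})$-Lipschitz in $Q$ for the Hilbert–Schmidt norm. They do not depend on the signs of the $q_i$, so the Poincaré inequality on $SO(N)$ shows that their variances are $O(N^{-2})$. With $\tilde S=(E\tau(H))^{-1}E\tau(HB)$, we obtain $E[BH]=\tilde S\,EH+O(1/N)$. Since $(A+B)H=I$,

$$(EH)^{-1}=A+\tilde S+O(1/N).$$

The operator $EH$ is symmetric and $EH\preceq A^{-1}$. So every limit point of the bounded sequence $\tilde S$ is symmetric and positive semidefinite.

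Now work in the basis $Q$, where $B$ is fixed and $A$ is rotated. The same argument gives $E\tau(H)=\tau((B+\tilde T)^{-1})+o(1)$, where $\tilde T=(E\tau(H))^{-1}E\tau(HA)$ also has positive semidefinite limit points. By definition, $\tilde S+\tilde T=(E\tau(H))^{-1}$. Hence every limit point of $(\tilde S-\lambda I,\tilde T)$ solves the equation of Lemma 1. Therefore

$$E\langle e,(K_N+B-\lambda)^{-1}e\rangle-\langle e,(K_N+S(\lambda))^{-1}e\rangle\to0,\qquad\lambda\le0. \tag{5}$$

Take any sequence of unit vectors $e$, and pass to a subsequence along which the expected spectral measures of $K_N+B$ at $e$ converge to a measure $\mu$. For small $\delta_0$, the second terms in (5) are analytic and locally uniformly bounded on a fixed complex neighborhood of $(-\infty,1+2\delta_0)$. By Montel's theorem, we may assume that they converge there.

Thus $\int(t-\lambda)^{-1}d\mu(t)$ continues analytically from $\lambda\le0$ to $(-\infty,1+2\delta_0)$. By Pringsheim's theorem, the left endpoint of the support of $\mu$ is a singular point of this function. So $\mu$ is supported in $[1+2\delta_0,\infty)$, where $\chi(t)=1/(t-1)$. Evaluating at $\lambda=1$ finishes the proof. □

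We now construct the prior. Put $\kappa=(-R^{-1}\dot RR^{-1})^{-1}$, so that $\kappa^{-1}$ is the derivative of $R^{-1}$. Put $k_j=N\kappa(j/N)$. Draw independent vectors $\beta_j\sim N(0,k_j^{-1})$ and $W_j\sim N(0,I_N)$, $j\le N$. Let $Q$ be the Gram–Schmidt basis of the vectors $X\beta_j+W_j$.

The corresponding process has $R_j=(I+\sum_{i\le j}\beta_i\beta_i')^{-1}$. By the law of large numbers, $R_j-R(j/N)\to0$ uniformly in $j\le N$, in probability.

**Proposition 1.** *Suppose that $X$ is independent of the $\beta_j$ and $W_j$, that $X'X/N\to I$ in probability, and that $E|X|^2=O(N)$. Let $\Lambda(X)$ be the log density of $Q$ given $X$, with respect to Haar measure. Then, for every direction $\Delta$,*

$$-\partial_\Delta^2\Lambda\le\langle\Delta,(B(Q)-I)\Delta\rangle+\epsilon_N|\Delta|^2+\mathcal Q(\Delta),$$

*where $\epsilon_N\ge0$, $E\epsilon_N\to0$, and $\mathcal Q$ is a nonnegative quadratic form with $E\operatorname{tr}\mathcal Q=O(1)$.*

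**Proof:** Put $\Pi_j=\sum_{i>j}q_iq_i'$ and $M_j=X'\Pi_jX$. Given $X$ and $q_1,\dots,q_{j-1}$, the vector $q_j$ is the direction of a centered Gaussian vector in the range of $\Pi_{j-1}$. Its covariance there is $\Sigma=I+\Pi_{j-1}Xk_j^{-1}X'\Pi_{j-1}$. The density of this direction relative to the uniform law is

$$(\det\Sigma)^{-1/2}\,(q_j'\Sigma^{-1}q_j)^{-(N-j+1)/2}.$$

By the Woodbury and determinant identities,

$$\det\Sigma=\frac{\det(k_j+M_{j-1})}{\det k_j},\qquad q_j'\Sigma^{-1}q_j=\frac{\det(k_j+M_j)}{\det(k_j+M_{j-1})}.$$

Hence $\Lambda=\text{const}+\frac12\sum_{j=0}^{N-1}\psi_j(M_j)$, where

$$\psi_0(M)=(N-1)\log\det(k_1+M),$$

$$\psi_j(M)=(N-j-1)\log\det(k_{j+1}+M)-(N-j+1)\log\det(k_j+M),\qquad j\ge1.$$

The eigenvalues of $k_j$ are of order $N$, and $k_{j+1}-k_j=O(1)$. Uniformly in $M\succeq0$, it follows that $\nabla\psi_0=O(1)$ and $\nabla^2\psi_0=O(N^{-1})$. For $j\ge1$, $\nabla\psi_j=O(N^{-1})$ and $\nabla^2\psi_j=O(N^{-2})$.

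With $D_j=X'\Pi_j\Delta+\Delta'\Pi_jX$,

$$\partial_\Delta^2\Lambda=\sum_j\operatorname{tr}\big[\nabla\psi_j(M_j)\,\Delta'\Pi_j\Delta\big]+\tfrac12\sum_j\nabla^2\psi_j(M_j)[D_j,D_j]. \tag{6}$$

The second sum is bounded in absolute value by

$$\mathcal Q(\Delta)=\text{const}\cdot\Big(N^{-1}|X'\Delta|^2+N^{-2}\sum_{j\ge1}|X'\Pi_j\Delta|^2\Big),$$

whose trace is $O(|X|^2/N)$.

For the first sum, let $j/N\to s\in(0,1)$. By Lemma 2, $(k_j+M_j)/N\to d:=\kappa+(1-s)R$ in probability. Therefore

$$N\nabla\psi_j(M_j)\to-2d^{-1}-(1-s)d^{-1}\dot\kappa d^{-1}.$$

Put $a=(1-s)d^{-1}$. Since $\dot\kappa=\dot d+v$, the limit equals $\dot a-d^{-1}(I+va)$. By (1), $v=R+(1-s)R\kappa^{-1}R$, and the Woodbury identity gives $a=R^{-1}-v^{-1}$. Consequently,

$$d^{-1}(I+va)=d^{-1}vR^{-1}=\kappa^{-1}.$$

The limit is thus $\dot a-\kappa^{-1}=-\frac{d}{ds}v^{-1}$. Similarly, $\nabla\psi_0(M_0)\to a(0)=I-v(0)^{-1}$.

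By bounded convergence, $\sum_{j<i}\nabla\psi_j(M_j)$ differs from $I-v(i/N)^{-1}$ by an error whose maximum over $i$ tends to zero in mean. This partial sum is the coefficient of $q_iq_i'$ in the first sum in (6), and the claim follows. □

**Proof of Theorem 2 i):** Projecting a forecast on a large ball increases its root mean squared error by an arbitrarily small amount, uniformly over processes. So it suffices to consider uniformly bounded forecasts.

*Step 1. Replicating the end of the sample.* Fix $\ell$ and put $\nu=\lfloor\sqrt n\rfloor$. Call dates $1,\dots,n-\ell$ the trunk. Given the core on the trunk, draw $\nu$ independent continuations, which we call branches. Observe the first $\ell$ dates of each branch, with fresh noise. This gives $N=n-\ell+\nu\ell$ rows, where $N/n\to1$ and $X'X/N\to I$.

A forecast has the same risk on every branch. We bound the average of these risks, allowing each forecast to use all $N$ rows.

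*Step 2. The prior.* Form the matrix $U=[X\beta_1+W_1,\dots,X\beta_N+W_N,X]$. Let the first $N+r$ coefficient series be the columns of $UJ$, where $J$ is an independent upper triangular matrix with positive diagonal. Let the remaining coefficients be independent noises with summable variances.

The matrices $R_j$ do not depend on $J$. The process therefore lies in $\mathcal P_n(R,\delta)$ with prior probability tending to one. As the forecasts are bounded, the exceptional event contributes $o(1)$ to the Bayes risk.

The triangular group is solvable, hence amenable. By Reiter's property, it carries probability measures $\pi_k$ such that $\|J_0\pi_k-\pi_k\|_{TV}\to0$ for each group element $J_0$. Gram–Schmidt orthogonalization gives $U=Q[I_N,0]J_0$ for some $J_0$ in the group.

Draw $J$ from $\pi_k$ and let $k\to\infty$ with $n$ fixed. In total variation, jointly with the core and $Q$, we may replace $J_0J$ by $J$. So it suffices to bound the risk of forecasts based on $(Y,Q)$ and independent randomization.

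Multiplying $J$ by a small constant does not affect this argument. Also, $x_t$ is a combination of finitely many coefficients of $f_t$. These two facts justify the Remark after Theorem 2.

*Step 3. The information inequality.* Given the core on the observed rows, the conditional mean of the target on branch $i$ is

$$\mathsf L\,X^{(i)}+(\text{a linear function of }Y)+(\text{a linear function of }X\text{ on the trunk}),$$

where $X^{(i)}\in\mathbb R^{\ell r}$ is the part of $X$ on that branch. The trunk also enters the law of each branch through its conditional mean. Altogether, a bounded number of linear functionals of $X$ on the trunk are involved. Let $\Pi$ project on their common kernel.

Given $Y$, the matrix $X$ is Gaussian. On the range of $\Pi$, its precision form coincides with that of

$$K_N=K^{\rm tr}\oplus K^{\rm br}\oplus\dots\oplus K^{\rm br}.$$

Here $K^{\rm tr}$ is the $xx$ block of the precision of the trunk, and $K^{\rm br}$ is the $xx$ block of the precision of a branch given the trunk.

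By Assumption 1, the spectrum of $K_N$ stays in a compact subset of $(0,\infty)$. The inverse of the block Toeplitz covariance of the trunk differs from the circulant with symbol $F^{-1}$ by $o(\sqrt n)$ in Hilbert–Schmidt norm. Hence $K_N$ satisfies the hypotheses of Lemma 3.

Fix a row of $\mathsf L$, and let $e_i$ be this row placed on branch $i$. The $e_i$ are orthogonal, with equal bounded norms. Put

$$H=K_N+B(Q),\qquad\Delta_i=\Pi\,\chi(H)e_i.$$

Let $\mathcal E_i$ be the error of any estimate of the corresponding entry of the conditional mean. Let $\pi$ be the density of $X$ given $(Y,Q)$, which is smooth and has Gaussian tails. Expanding $E(\mathcal E_i-\partial_{\Delta_i}\log\pi)^2\ge0$ and integrating by parts gives the van Trees inequality

$$E\mathcal E_i^2\ge2E\langle e_i,\Delta_i\rangle+E\,\partial^2_{\Delta_i}\log\pi.$$

Average over $i$ and apply Proposition 1. Orthogonality of the $e_i$ gives $\sum_i\mathcal Q(\Delta_i)=O(\operatorname{tr}\mathcal Q)$ and $\sum_i|(I-\Pi)\chi(H)e_i|^2=O(1)$. Since $\nu\to\infty$, we can drop both $\mathcal Q$ and $\Pi$ at a cost $o(1)$. Using $2\chi(t)-(t-1)\chi(t)^2\ge\chi(t)$, we get

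$$\frac1\nu\sum_iE\mathcal E_i^2\ge\frac1\nu\sum_iE\langle e_i,\chi(H)e_i\rangle-o(1). \tag{7}$$

*Step 4. Evaluating the bound.* Let $Q^0$ be the Gram–Schmidt basis of $W_1,\dots,W_N$, which is Haar distributed. The spans of the first $j$ vectors of $Q$ and $Q^0$ share a subspace of codimension at most $r$. Their projections therefore differ by rank at most $2r$.

Approximating $v^{-1}$ by step functions, we write $B(Q)-B(Q^0)$ as an operator of arbitrarily small norm plus a bounded operator of bounded rank. For a polynomial in place of $\chi$, the latter changes the average in (7) by $O(1/\nu)$. Uniform approximation of $\chi$ by polynomials lets us replace $Q$ by $Q^0$.

Apply Lemma 3 and sum over the rows of $\mathsf L$. The risk is at least

$$\operatorname{tr}\operatorname{Var}(y_{n+h}\mid z_1,\dots,z_n)+\operatorname{tr}\big[\mathsf L(K^{\rm br}+S_*)^{-1}\mathsf L'\big]-o(1).$$

As $n\to\infty$, the finite-past conditional covariances converge to the infinite-past ones. So the bound converges to $V_\ell(S_*)$, where

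$$V_\ell(S)=\operatorname{tr}\operatorname{Var}\big(y_h\mid y_t,o_t\text{ for }t\le0;\ x_t\text{ for }t\le-\ell\big).$$

The same matrix expression shows that $V_\ell$ is continuous in $S$.

*Step 5. General profiles.* Extend $R$ by $I$ to negative $s$. Let $\vartheta$ be a random variable with a smooth density supported in $(0,1)$, and put

$$R^\epsilon(s)=(1-\epsilon)\,E\,R(s-\epsilon\vartheta)+\epsilon e^{-s}I.$$

These profiles satisfy (4) and converge to $R$ in $L^1$. Their derivatives converge wherever $R$ is differentiable. By Lemma 1 ii), the lower bound $V_\ell(S_*)$ therefore holds for every profile.

Finally, the spectral density of $(y_t,o_t,x_t)$ is bounded above and below, so these variables form a Riesz sequence. The closed linear spans of the conditioning variables in $V_\ell$ thus decrease to the closed span of $\{y_t,o_t:t\le0\}$. Hence $V_\ell(S_*)\uparrow V(S_*)$. □

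## Appendix C

To prove Theorem 2 ii), it suffices to treat any sequence of processes for which $R_{\lfloor sn\rfloor}\to R(s)$ in $L^1$. By Helly's theorem, we may pass to a subsequence along which the convergence holds at every $s$. This changes $R$ only at its jumps and at the endpoint $1$, and leaves $v$ unchanged.

Lemma 2 and the identity $P_1Y=Y$ give

$$n^{-1}X'P_lX\to v_l/L,\qquad n^{-1}Y'P_lX\to0 \tag{8}$$

in probability.

Rotating the noise by an orthogonal map that fixes the columns of $Z$ does not change its law. We may therefore write $P_l=OP_l^0O'$, where, given $Z$ and the $P_l^0$, the map $O$ is Haar distributed among such rotations.

Let $\mathcal A$ be the family of deterministic $n\times n$ matrices with bounded norm. Let $\mathcal B$ be the family of linear combinations of the $P_l$ with bounded deterministic coefficients. Call a matrix *centered* if its trace is $o(n)$. In this appendix, $\Pi$ projects on the orthogonal complement of the columns of $Z$.

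A *word* is a vector

$$\Pi C_1\Pi C_2\cdots\Pi C_k\,\mathsf z,\qquad k\ge1,$$

where $\mathsf z$ is a column of $Z$, the $C_i$ alternate between $\mathcal A$ and $\mathcal B$, and $C_1,\dots,C_{k-1}$ are centered. Its *type* is the family of $C_1$.

**Lemma 4.** *Let $g$ and $\tilde g$ be words of the same type, and let $C$ belong to the other family. Then*

$$Z'Cg=o_P(n),\qquad \tilde g'Cg=\frac{\operatorname{tr}C}{n}\,\tilde g'g+o_P(n).$$

*In particular, if $C$ is centered, then $Cg$ is a word of the other type, up to $o_P(\sqrt n)$.*

**Proof:** We use the conditioning method of Bolthausen (2014). Subtracting a multiple of $I$, we may assume that $C$ is centered. Condition on $Z$ and the $P_l^0$, and work in the range of $\Pi$.

Each quantity is then computed as follows. Start from a fixed vector of norm $O_P(\sqrt n)$. Apply $O$ and $O'$ alternately, with a fixed bounded centered matrix between consecutive applications. End with the inner product with another fixed vector of norm $O_P(\sqrt n)$. Normalize both end vectors to unit length. We must show that the result tends to zero in probability.

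Reveal the applications of $O$ and $O'$ one at a time. The earlier ones determine $O$ on the span of finitely many vectors, and $O$ is conditionally Haar on the complement. Suppose, as an induction hypothesis, that these vectors and the current one are asymptotically orthogonal, with norms bounded away from zero. Then the image of the current vector is within $o_P(1)$ of a vector $\xi$ of the same length, whose direction is uniform and independent of everything revealed so far.

Let $D$ be the next fixed matrix. Then $D\xi$ is asymptotically orthogonal to the earlier vectors. It is also asymptotically orthogonal to $\xi$, because $D$ is centered. Moreover, $|D\xi|^2=|\xi|^2\operatorname{tr}(D'D)/n+o_P(1)$. Along subsequences, either this tends to zero and we are done, or the induction hypothesis holds at the next step.

At the last step, the inner product of $\xi$ with a fixed unit vector tends to zero. □

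**Proposition 2.** *After each step of the iteration, up to terms of norm $o_P(\sqrt n)$,*

$$\zeta=XS+\mathsf g\qquad\text{or}\qquad\eta=XT+\mathsf a,$$

*respectively. The columns of $\mathsf g$ are linear combinations of words of type $\mathcal B$, those of $\mathsf a$ are linear combinations of words of type $\mathcal A$, and $\mathsf g'\mathsf g/n\to S$, $\mathsf a'\mathsf a/n\to T$ in probability.*

**Proof:** The claim holds for $\zeta=0$ and $S=0$. Write $[U_1,U_2]$ for the limit in probability of $U_1'U_2/n$.

Consider a time step. By Lemma 4, in all sample second moments of filtered series, $\mathsf g$ behaves as white noise with covariance $S$, uncorrelated with the core. Sample moments of filters of the core converge by ergodicity, after approximating the filters uniformly by trigonometric polynomials.

On the early dates, $\hat x$ is the Wiener smoother for this second-order structure. On the late dates, it is the best linear estimate from the same date. So $X-\hat X$ has limiting Gram matrix $G$ and is asymptotically orthogonal to $Y$, $\zeta$ and $\hat X$. Thus

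$$[\hat X,X]=[\hat X,\hat X]=I-G,\quad[\hat X,\zeta]=S,\quad[\zeta,\zeta]=S^2+S,\quad[\hat X,Y]=0. \tag{9}$$

It follows that $[\eta,Y]=0$, $[\eta,X]=T$ and

$$[\eta,\eta]=(G^{-1}-S)^2-(G^{-1}-S)=T^2+T.$$

Hence $\eta=XT+\Pi\eta+o_P(\sqrt n)$, and $\Pi\eta$ has limiting Gram matrix $T$.

The matrix $\eta$ is a filter of $Z$ plus a filter of $\mathsf g$. By the definition of $G$, each of the $r^2$ component matrices of the second filter is centered. So the columns of $\Pi\eta$ are combinations of words of type $\mathcal A$.

Consider a curve step, and put $G^{(l)}=(v_l^{-1}+T)^{-1}$. By (8) and Lemma 4,

$$[P_l\eta,X]=Tv_l/L,\qquad[P_l\eta,\eta]=(Tv_lT+T)/L,\qquad[P_l\eta,Y]=0.$$

The identities $G^{(l)}(I+Tv_l)=v_l$ and $L^{-1}\sum_l v_l=I$ now give (9), with $(\eta,T)$ in place of $(\zeta,S)$. The map from $\eta$ to the new $\zeta$ has centered components in $\mathcal B$. The same calculation completes the induction. □

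**Proof of Theorem 2 ii):**

*Step 1. The last dates.* Consider rotations that act only on the late dates and fix $Z$. They commute with the filters of the time step. Applying one of them to the noise therefore applies it to $\zeta$.

Regress the late rows of $\zeta$ on the late rows of $Z$. Given the core, the residual is invariant in law under these rotations. By Proposition 2 and Lemma 4, the coefficients on $Y$ and $X$ converge to $0$ and $S$, and the sample covariance of the residual converges to $S$.

The coordinate vectors of the last $\ell$ dates are asymptotically orthogonal to the span of the late part of $Z$. So the last $\ell$ residuals are asymptotically i.i.d. $N(0,S)$, independent of the core. Jointly with the core, the last $\ell$ rows of $\zeta$ thus converge in law to $S^{1/2}o_t$. The forecast is bounded, so its risk converges to the risk under these measurements.

*Step 2. Choosing the constants.* As $L\to\infty$, the step functions with values $v_l$ converge to $v$ almost everywhere. By Lemma 1, the final $S$ is arbitrarily close to $S_*$ if we take enough iterations, then $L$ large, and then $\varepsilon$ small.

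The function $V$ is an infimum of continuous functions of $S$, so it is upper semicontinuous. Taking $\ell$ and the radius of the ball large, we obtain a rule whose limiting risk exceeds $V(S_*)$ by as little as we wish.

*Step 3. A countable list of rules.* Approximate the filters of this rule by trigonometric polynomials with rational coefficients, and its other matrices by rational ones. Take $\varepsilon$ and the radius rational.

With probability tending to one, the approximation changes $\zeta$ by an arbitrarily small multiple of $\sqrt n$. The change has the rotation property of Step 1, so its last $\ell$ rows are small in probability. The risk therefore changes arbitrarily little.

List all rational rules, over all $r$. Allowing repetitions, arrange that $j$ bounds the radius and all size parameters of the $j$-th rule. This list does not depend on the process. We have shown that, along our subsequence,

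$$\inf_j\ \limsup_n\ (\text{risk of rule }j)\le V(S_*). \tag{10}$$

*Step 4. Aggregation.* Put $\nu=\lfloor\sqrt n/h\rfloor$. At each date, apply the first $\lfloor\log n\rfloor$ rules to the most recent $n-\nu h$ curves. The preceding steps apply with this sample size, since $(n-\nu h)/n\to1$.

For $0\le k<\nu$, run online gradient descent over convex combinations of these rules, with step $\nu^{-1/2}$, on the dates $n-kh,\dots,n-h$. Use the resulting weights at date $n$. Let $\hat y_n$ be the average of the $\nu$ forecasts so obtained. This averaging over windows follows Han, Jana and Wu (2021).

By stationarity, the $k$-th forecast has the same risk as step $k+1$ of a single run. For $\nu$ convex losses on a set of diameter $D$, with step $\nu^{-1/2}$, the average regret is at most $(D^2+\bar g)/(2\sqrt\nu)$, where $\bar g$ is the average squared norm of the gradients (Zinkevich (2003)). Here $D^2\le2$ and $E\bar g=O(\log^5n)$. By convexity,

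$$E|\hat y_n-y_{n+h}|^2\le\min_{j\le\log n}(\text{risk of rule }j)+O(n^{-1/4}\log^5n).$$

Together with (10), this proves the bound. The forecast uses fewer than $n$ coefficients of each curve and polynomially many matrix operations. □

## Appendix D

**Proof of Theorem 3:** In orthonormal coordinates, take $f_t=(y_t,\sigma w_t,\sigma^2x_t)$, where $w_t\in\mathbb R^{p-2}$ is standard Gaussian white noise. This is an auto-regression of rank one. Its limiting profile equals $1$ on $[0,c)$ and $0$ on $(c,1]$, for every choice of $\sigma>0$.

Using the current measurement alone gives $V(S)\le1-\theta^2+\theta^2/(1+S)$. Part ii) follows from Theorem 2 and the inequalities $S_*\ge S_c\ge\theta^2/(\gamma(1-\theta^2))$.

For i), a forecast with coefficients $(c_y,c_w,c_x)$ on $(y_t,w_t,x_t)$ has excess error at least $(c_x-\theta)^2+|c_w|^2$. Fix a sample of $(y,w,x)$, and let $\sigma\to0$ along any sequence, with arbitrary $\alpha$ and $k$.

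Let $\mathsf F$ and $\mathsf F_+$ be the matrices of current and next-period curves, with first columns $Y$ and $Y_+$. Let $H$ be the hat matrix of the ridge regression on $\mathsf F$. The predictive factor estimate is the ridge estimate followed by the projection on the $k$ leading eigenvectors of $\mathsf F_+'H\mathsf F_+$.

The leading eigenvector of $H$ tends to $Y/|Y|$, and $Y_+'Y\ne0$ almost surely. So the first diagonal entry of $\mathsf F_+'H\mathsf F_+/\|H\|$ stays away from zero, while all other entries tend to zero. In the limit, the projection therefore fixes the first coordinate vector.

The ridge coefficients on $(y,w,x)$ are uniformly bounded linear functions of the response, because $\|H\|\le1$ and $[Y,W,X]$ has full column rank. Hence the coefficients of the forecast of $y$ differ by $o(1)$ from those of the ridge regression of $Y_+$, whose penalty is

$$\alpha\big(c_y^2+|c_w|^2/\sigma^2+c_x^2/\sigma^4\big).$$

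Along subsequences there are two cases. If $\alpha/\sigma^4\to\infty$, then $c_x\to0$, and the limiting excess error is at least $\theta^2$.

If $\alpha/\sigma^4$ is bounded, the penalties on $c_y$ and $c_w$ vanish. Any limit of $c_w$ is then the least squares coefficient on $W$ in the regression of $Y_+-c_xX$ on $[Y,W]$. The matrix $W$ is Gaussian and independent of the core. Let $\Pi_Y$ project off $Y$. The inverse Wishart law gives, uniformly in $c_x$,

$$|c_w|^2=(\gamma+o_P(1))\,n^{-1}|\Pi_Y(Y_+-c_xX)|^2\ge\gamma(1-\theta^2)-o_P(1).$$

The uniformity holds because these responses lie in a two-dimensional space that does not depend on $W$.

Thus the lower limit, as $\sigma\to0$, of the smallest excess error over $\alpha$ and $k$ satisfies the bound in i). Choosing $\sigma=\sigma_n$ small enough for each $n$ completes the proof. □
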